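\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\err}{\mathtt{err}}
\newcommand{\OPT}{\mathtt{opt}}
\newcommand{\POP}{\mathrm{POP}}
\newcommand{\fhat}{{\widehat f}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{The Exact Price of Opacity in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a classifier is hidden, strategic users estimate it from samples and respond to the estimate. Ghalme et al.\ (2021) proved that hiding costs accuracy if the mass of users whose outcome changes exceeds twice the classifier's error. The firm cannot observe this mass, and on noisy data the condition easily fails. We remove the condition for linear classifiers in every dimension, under mild assumptions on the feature density and the cost. If users learn by hard-margin SVM, or by any rule from a class we call neutral, then asymptotically exactly half of those who need to move are rejected. For arbitrary labels, the price of opacity therefore converges to half the gap between the classifier's non-strategic and strategic errors. If the optimal classifier is unique and non-constant, every opaque linear classifier is eventually worse than the best transparent one by a fixed amount. For general classes and costs, we compute the exact threshold that replaces ``twice the error''. For users who sample from a posterior, we give a condition that the firm can check, with an optimal constant.
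\end{abstract}

\section{Introduction}\label{sec:intro}

People who are scored by an algorithm adapt to it. \emph{Strategic classification} \citep{BS11,HMPW16} asks for classifiers that stay accurate under such adaptation. A lender, for instance, can raise its bar so that the applicants who can afford to reach it are the ones it wants to approve. This works if the applicants know where the bar is. If the rule is secret, they must infer it from past decisions, and some will aim too low.

\citet{GNETR21} modeled this situation and called the resulting change in error the \emph{price of opacity} ($\POP$). Let $E$ be the set of users whose outcome is changed by secrecy, $\OPT$ the best error of a transparent classifier, and $\epsilon_1$ the excess error of the deployed one. Their main theorem is
\begin{equation}\label{eq:old}
\pr(E)>2\,\OPT+2\epsilon_1\quad\Longrightarrow\quad \POP>0 .
\end{equation}
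Two things limit this result. The set $E$ depends on the users' estimates, which the firm does not see. Also, $\OPT$ does not shrink with more data, so \eqref{eq:old} is silent on noisy problems. For a single arbitrary estimate the condition is tight. The users' estimates are not arbitrary, however, since they are learned from random samples. We show that this randomness determines the price of opacity.

{\bf Our Results.}
Call a user a \emph{mover} if she is accepted under transparency, but only after changing her features. Let $m$ be the number of samples that each user sees.

For all classes and costs, we find the exact threshold that $\pr(E)$ must exceed (Thm.~\ref{thm:exact}). This contains \eqref{eq:old} and is optimal on every instance. If users sample their estimate from a posterior, then $E$ can be eliminated: under two non-degeneracy conditions, $\POP>0$ for large $m$ once the movers have mass more than three times the error (Thm.~\ref{thm:gibbs}). The constant three is optimal. For smooth classes we find the limit of $\POP$.

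Our strongest result concerns halfspaces in $\R^d$ (Thm.~\ref{thm:half}). Let $R(f)$ be the error of $f$ when nobody moves. For hard-margin SVM and every other neutral learner,
\[
\POP=\tfrac12\bigl(R(f)-\OPT-\epsilon_1\bigr)+o(1)\qquad(m\to\infty),
\]
uniformly over all halfspaces $f$ and all label distributions. It follows that the factor $2$ in \eqref{eq:old} drops to the optimal factor $1$. More importantly, \eqref{eq:old} can be replaced by
\[
\POP\ \ge\ \Gamma-\epsilon_1-o(1),
\]
where the constant $\Gamma$ is positive outside two explicit degenerate cases (Cor.~\ref{cor:main}). Nothing is assumed about $E$ or about the size of $\OPT$. For Gaussian features, Euclidean costs and bounded offsets, the error term is $O(d^3\log^2m/m)$. Finally, a firm that redesigns its halfspace for uninformed users still loses $\Gamma-o(1)$ (Sec.~\ref{sec:powerful}).

{\bf More Related Work.}
Besides \eqref{eq:old}, \citet{GNETR21} compute $\POP$ for thresholds on a one-dimensional Gaussian with noiseless labels. Their experiments show $\POP$ leveling off as $m$ grows, and being large in about half of the one-dimensional runs. We know of no later strengthening of \eqref{eq:old}.

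The value $1/2$ is familiar when symmetric noise is part of the model. \citet{JMH21} let users respond to a classifier perturbed by zero-mean noise. \citet{PDHKL23} note that a recourse on a linear boundary fails with probability $1/2$ under Gaussian noise. In our setting the symmetry has to be proved, since the error comes from a learning algorithm run on an asymmetric distribution.

Other work changes what users know or how they act. \citet{BPWZ22} study groups that learn a regression rule from their peers. \citet{SXY25} bound the cost of hiding classifiers in an online model. \citet{CSSVZ24} and \citet{HR26} show that partial disclosure can beat transparency when users maximize expected or worst-case utility, and \citet{BG20} and \citet{GG25} show that randomized classifiers can help. We keep the original model, in which users act on a point estimate.

Our proofs borrow three standard tools: the exchangeability of a parameter and a posterior sample (see, e.g., \citealp{RV14}), the consistency argument of \citet{Doob49}, and Lindeberg's method of replacing one sample point at a time.

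\section{Preliminaries and Learning Setup}\label{sec:prelims}

{\bf Classification.}
A user has features $x\in\X\subseteq\R^d$ with law $D$, and a label $y\in\{\pm1\}$ that may be random given $x$. Classifiers $g:\X\to\{\pm1\}$ come from a class $\calH$, and $R(g)=\pr\{g(x)\ne y\}$. We take $\X$ and $\calH$ to be standard Borel spaces, and all maps below to be jointly measurable. We write $|\cdot|$ for the Euclidean norm and $\jb{x}=\sqrt{1+|x|^2}$.

{\bf Strategic Classification.}
Moving from $x$ to $u$ costs $c(x,u)\ge0$, with $c(x,x)=0$, and acceptance is worth $2$. The \emph{movers} of $g$ are
\[
B_g=\{x \mid g(x)=-1,\text{ and } c(x,u)<2\text{ for some $u$ with }g(u)=1\}.
\]
For $x\in B_g$, the response $\Delta_g(x)$ is a cheapest point accepted by $g$, which we assume exists. For other $x$ we set $\Delta_g(x)=x$. A public $g$ thus accepts the users in $A_g=\{g=1\}\cup B_g$.

{\bf Users in the Dark.}
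As in \citet{HMPW16}, the firm is called \emph{Jury} and the users \emph{Contestant}. Jury deploys $f\in\calH$. A user sees $T_C=\{(x_i,f(x_i))\}_{i=1}^m$, with the $x_i$ drawn independently from $D$. She learns $\fhat\in\calH$ from it and plays $\Delta_\fhat$. Jury's error is
\[
\err(f,\fhat)=\pr\{f(\Delta_\fhat(x))\ne y\},
\]
where the probability is over $(x,y)$ and the independent estimate $\fhat$. This is the population error when each user has her own sample, as in the experiments of \citet{GNETR21}. It is the expected error when the sample is shared. A fixed $\fhat$ is the special case of a point mass. We put $\OPT=\inf_{g\in\calH}\err(g,g)$ and $\epsilon_1=\err(f,f)-\OPT$.

\section{Jury in the Dark}\label{sec:dark}

\subsection{Price of Opacity and the Rejection Profile}

\begin{definition}
The \emph{price of opacity} and the \emph{enlargement set} \citep{GNETR21} are
\[
\POP=\err(f,\fhat)-\err(f,f),\qquad E=E(f,\fhat)=\{x\mid f(\Delta_f(x))\ne f(\Delta_\fhat(x))\}.
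\]
The \emph{rejection profile} is $q(x)=\pr_\fhat\{x\in E\}$. We write $\pr(E)=\Ex[q(x)]$.
\end{definition}

Parts (a) and (b) of the next lemma restate observations of \citet{GNETR21}.

\begin{lemma}\label{lem:basic}
(a) $E=\{x\in A_f\mid f(\Delta_\fhat(x))=-1\}$, and $E\setminus B_f\subseteq\{f=1,\ \fhat=-1\}$.\\
(b) $\POP=\Ex[y\,q(x)]$.\\
(c) $R(f)-\err(f,f)=\Ex[y\,\one_{B_f}(x)]$.
\end{lemma}
\begin{proof}
Every response costs less than $2$, so $f(\Delta_\fhat(x))=1$ implies $x\in A_f$. A user with $f(x)=1$ is rejected only if she moves, which requires $\fhat(x)=-1$. This gives (a). Changing a prediction from $1$ to $-1$ changes the loss by $y$, which gives (b) and (c).
\end{proof}

\subsection{Main Results for General Classes}\label{sub:main}

We first determine everything that the two error parameters of \eqref{eq:old} imply about $\POP$. Let $S_g=A_f\triangle A_g$. For $e,\epsilon\ge0$ define
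\[
\kappa(e,\epsilon)=\inf_{\lambda}\Bigl\{2\lambda_0e+\sum_{g\in\calH}\lambda_g\bigl(D(S_g)+\epsilon\bigr)+2\,\Ex\Bigl(q-\lambda_0-\sum_{g\in\calH}\lambda_g\one_{S_g}\Bigr)_+\Bigr\},
\]
where $\lambda$ ranges over non-negative weights with finite support. This is the cost of a cheapest fractional cover of $q$, and it does not involve the labels.

\begin{theorem}\label{thm:exact}
Fix any $D$, $\calH$, $c$, $f$ and any law of $\fhat$. Over all label distributions with $\err(f,f)\le e$ and $\epsilon_1\le\epsilon$, the minimum of $\POP$ equals $\pr(E)-\kappa(e,\epsilon)$. In particular,
\[
\pr(E)>\kappa(\OPT+\epsilon_1,\epsilon_1)\quad\Longrightarrow\quad\POP>0 .
\]
\end{theorem}

All omitted proofs are in App.~\ref{app:proofs}. Taking $\lambda_0=1$ and all other weights zero gives $\kappa\le2e$, which is \eqref{eq:old}. More generally $\kappa\le 2e\sup q$. For a fixed $\fhat$ with $\pr(E)\le 2e$, positivity cannot be guaranteed: fair-coin labels on $E$, and labels matching the transparent outcome elsewhere, give $\POP=0$. A weaker condition must therefore come from the shape of $q$, to which we now turn.

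{\bf Posterior Sampling.}
Suppose that Contestant has a prior $\pi$ on $\calH$, and draws $\fhat$ from $\pi$ conditioned on agreeing with $T_C$. In the rest of this subsection Jury's classifier is random as well, with a law $\nu\ll\pi$, and is independent of the user and of the $x_i$. All quantities are averaged over $f\sim\nu$. The prior need not be correct. For example, it suffices that Jury's parameters have a density and that $\pi$ has a positive one.

We call $\pi$ \emph{identifiable} if it is carried by a Borel set of classifiers, no two of which agree $D$-almost everywhere. We call it \emph{tie-free} if, for independent $g,g'\sim\pi$ and $x\sim D$, the event that $x\in B_g\cap B_{g'}$ and $c(x,\Delta_g(x))=c(x,\Delta_{g'}(x))$ has probability zero.

\begin{definition}[Smooth Model]\label{def:smooth}
Let $\calH=\{f_\theta\}$, with $\theta$ in an open subset of $\R^k$, where $f_\theta(x)=1$ iff $F(\theta,x)\ge0$. The model is \emph{smooth} if $\nabla_\theta F$ is jointly continuous, $\pi$ has no atoms, and for $\pi$-almost every $\theta$:\\
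(i) for $D$-almost every $x\in B_{f_\theta}$, all $\theta'$ in a neighborhood of $\theta$ satisfy $x\in B_{f_{\theta'}}$ and $F(\theta',\Delta_{f_{\theta'}}(x))=0$, and $\theta'\mapsto\Delta_{f_{\theta'}}(x)$ is continuous at $\theta$;\\
(ii) for each $h\ne0$, we have $h\cdot\nabla_\theta F(\theta,\Delta_{f_\theta}(x))\ne0$ for $D$-almost every $x\in B_{f_\theta}$.
\end{definition}

Polynomial classifiers are an example (Sec.~\ref{sec:examples}).

\begin{theorem}\label{thm:gibbs}
Let Contestant use posterior sampling with an identifiable prior.\\
(a) If the prior is tie-free, then for every class and cost,
\[
\liminf_{m\to\infty}\POP\ \ge\ \tfrac12\,\Ex_f\bigl[D(B_f)-3\,\err(f,f)\bigr].
\]
(b) If the model is smooth, then
\[
\lim_{m\to\infty}\POP=\tfrac12\,\Ex_f\bigl[R(f)-\err(f,f)\bigr].
\]
\end{theorem}

Jury can estimate both right-hand sides from his own data. The idea behind (a) is that a mover who underestimates the cost of acceptance is always rejected, and exchangeability makes this happen half of the time.

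\subsection{Price of Opacity for Linear Classifiers}\label{sub:linear}

For halfspaces we need neither a prior nor an average over $f$. Let $\X=\R^d$. Let $\calH$ consist of the two constant classifiers and the halfspaces $f_{w,b}$, where $|w|=1$ and $f_{w,b}(x)=1$ iff $w\cdot x\ge b$. Throughout this subsection we assume the following.
\begin{itemize}
\item[(A1)] $D$ has a positive continuous density $p$, with $p(x)\le K\jb{x}^{-d-\gamma}$ for some $K,\gamma>0$.
\item[(A2)] $c(x,u)=\phi(\|u-x\|)$ for a strictly convex norm $\|\cdot\|$ and a strictly increasing $\phi$, with $\phi(0)=0$ and $\phi(t)=2$ for some $t>0$.
\end{itemize}
These cover finite mixtures of Gaussian and Student distributions, and all powers of Mahalanobis norms and of $\ell_r$ norms with $1<r<\infty$. The labels are arbitrary.

Let $v(w)$ be the unique maximizer of $w\cdot v$ over $\|v\|\le t$, and let $r(w)=w\cdot v(w)>0$. Both are continuous in $w$. For $f=f_{w,b}$,
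\begin{equation}\label{eq:response}
B_f=\{x\mid b-r(w)<w\cdot x<b\},\qquad \Delta_f(x)=x+\frac{b-w\cdot x}{r(w)}\,v(w)\quad(x\in B_f).
\end{equation}
Hence $\err(f,f)=R(f_{w,b-r(w)})$, and so $\OPT=\inf_gR(g)$. This equality is known \citep{RR24}.

The \emph{version space} $V(T)$ of a labeled sample $T$ is the set of $g\in\calH$ that label $T$ correctly and have no point of $T$ on their boundary.

\begin{definition}[Neutral Learner]\label{def:neutral}
A possibly randomized learner is \emph{neutral} if, whenever $V(T)\ne\emptyset$:\\
(i) its output lies in $V(T)$, and has a law that depends on $T$ only through $V(T)$;\\
(ii) reflecting the sample in a hyperplane reflects the output, in law;\\
(iii) negating all labels negates the output, in law, where the negation of $f_{w,b}$ is $f_{-w,-b}$.
\end{definition}

Hard-margin SVM is neutral. It selects the unique $w$ for which the interval $\{b\mid f_{w,b}\in V(T)\}$ is longest, and takes the midpoint. Drawing from $V(T)$ according to the invariant measure $dw\,db$ is also neutral. In both cases, a sample with only one label is mapped to that constant.

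\begin{theorem}\label{thm:half}
There is a sequence $\delta_m\to0$, depending only on $p$ and $c$, such that for every neutral learner and every $f\in\calH$,
\begin{equation}\label{eq:half}
\Ex\bigl|q(x)-\tfrac12\one_{B_f}(x)\bigr|\le\delta_m .
\end{equation}
Consequently, for every label distribution,
\begin{equation}\label{eq:value}
\Bigl|\POP-\tfrac12\bigl(R(f)-\err(f,f)\bigr)\Bigr|\le\delta_m .
\end{equation}
\end{theorem}

Up to the tolerance $2\delta_m$, this is a necessary and sufficient condition: opacity hurts exactly when $\epsilon_1<R(f)-\OPT$. The proof reflects Contestant's sample across the true boundary. The reflected sample may have a very different law from the original. The version space, however, is affected only by points very close to the boundary, where the two densities nearly agree.

To compare with \eqref{eq:old}, define
\[
\Gamma=\inf_{g\in\calH}\tfrac12\bigl(R(g)+\err(g,g)\bigr)-\OPT\ \ge 0 .
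\]

\begin{corollary}\label{cor:main}
For every neutral learner, every $f\in\calH$ and every label distribution:\\
(a) $\POP\ge\Gamma-\epsilon_1-\delta_m$. Moreover $\Gamma>0$, unless $R$ is minimized by a constant classifier, or by both members of some pair $f_{w,b},\,f_{w,b-r(w)}$.\\
(b) $\POP\ge-\epsilon_1/2-\delta_m$.\\
(c) $\POP\ge\pr(E)-\OPT-\epsilon_1-2\delta_m$. No smaller coefficient of $\OPT$ gives a sufficient condition for $\POP>0$.
\end{corollary}
\begin{proof}
We have $\frac12(R(f)-\err(f,f))=\frac12(R(f)+\err(f,f))-\OPT-\epsilon_1\ge\Gamma-\epsilon_1$, so \eqref{eq:value} gives the bound in (a). Identify the constants with $b=\pm\infty$. By dominated convergence, $R(f_{w,b})$ is continuous on the compact set $\{|w|=1\}\times[-\infty,\infty]$. The infimum of $R(f_{w,b})+R(f_{w,b-r(w)})$ is therefore attained, and it equals $2\,\OPT$ only in the two listed cases. Part (b) follows from \eqref{eq:value} and $R(f)\ge\OPT$.

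For (c), take $\lambda_0=\frac12$ and all other weights zero in Thm.~\ref{thm:exact}. By \eqref{eq:half}, $\kappa\le e+2\delta_m$. For optimality, fix a halfspace $f$ and a small $\eta>0$. Let the transparent outcome be wrong with probability $\frac12+\eta$ on $B_f$, and correct elsewhere. Then $\err(f,f)=(\frac12+\eta)D(B_f)$, $\epsilon_1\le2\eta D(B_f)$ and $\pr(E)\to\frac12D(B_f)$, while $\POP\to-\eta D(B_f)<0$.
\end{proof}

Thus, when $\Gamma>0$, the price of opacity is bounded away from zero as soon as Jury has learned well and $m$ is large. No relation between the two sample sizes is needed. The convergence can also be quantified.

\begin{proposition}\label{prop:rate}
Let the norm be Euclidean, let $m\ge2$, and let $f=f_{w,b}$ with $|b|\le M$. In \eqref{eq:half} and \eqref{eq:value} one can replace $\delta_m$ by:\\
(a) $C(p,t,M)/m$, if $p$ is continuously differentiable and $|\nabla p(x)|\le K\jb{x}^{-d-1-\gamma}$;\\
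(b) $C(t,M)\,d^3\log^2m/m$, if $D=\mathcal N(0,I_d)$.
\end{proposition}

\section{Examples}\label{sec:examples}

{\bf Split Gaussian with Noise.}
Let $D=\mathcal N(0,I_d)$, let the norm be Euclidean, and let $y$ be the sign of the first coordinate, flipped with probability $\eta<\frac12$. Then $\OPT=\eta$, and the optimal $f$ thresholds the first coordinate at $t$. Writing $\Phi$ for the normal CDF, Thm.~\ref{thm:half} gives
\[
\pr(E)\to\tfrac12\bigl(\Phi(t)-\tfrac12\bigr),\qquad \POP\to\tfrac12(1-2\eta)\bigl(\Phi(t)-\tfrac12\bigr)>0 .
\]
If $\eta\ge\frac18$, then for every $t$ the hypothesis of \eqref{eq:old} fails for large $m$. In contrast, $\Gamma>0$ for all $t>0$ and $\eta<\frac12$.

{\bf Conjunctions.}
The constant $3$ in Thm.~\ref{thm:gibbs}(a) is optimal. Let $\X=[0,1]^d$ and $c(x,u)=\|u-x\|_1/d$. Let $f_\theta$ accept $x$ iff $x\ge\theta$ coordinatewise, and let $\pi=\nu$ be uniform on $(0,1)^d$. Put mass $e$ at the origin, with label $-1$. Spread the remaining mass uniformly over the $d$ edges through $(1,\dots,1)$, with label $1$. The prior is identifiable and tie-free. Every public classifier accepts everyone, so $\OPT=e$ and $\epsilon_1=0$. Also $\Ex D(B_f)=(1+e)/2$.

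Given the unlabeled sample, the pairs $(\theta_i,\hat\theta_i)$ are independent, and each is exchangeable with distinct entries almost surely. The origin is therefore rejected with probability $1-2^{-d}$. A user on edge $i$ is rejected with probability $\Ex[\theta_i\one\{\hat\theta_i<\theta_i\}]=\frac12\Ex\max(\theta_i,\hat\theta_i)\to\frac14$. Hence
\[
\POP\to\tfrac14(1-e)-(1-2^{-d})e=\tfrac12\bigl(\Ex D(B_f)-3e\bigr)+2^{-d}e .
\]
For $e$ slightly above $\frac15$ and large $d$, this limit is negative, while $\Ex D(B_f)/e$ is arbitrarily close to $3$. In particular, the dependence on $\OPT$ cannot be removed for all classes.

{\bf Polynomial Classifiers.}
The exact limit in Thm.~\ref{thm:gibbs}(b) applies well beyond halfspaces.

\begin{proposition}\label{prop:poly}
Let $\X=\R^d$ with $d\ge2$, let $c(x,u)=|u-x|$, and let $D$ have a positive density. Let $F(\theta,\cdot)$ range over the polynomials of degree at most $n$ that have constant term $-1$ and are positive somewhere, with $\theta$ the remaining coefficients. If $\pi$ has a density, then it is identifiable and the model is smooth.
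\end{proposition}

\section{All-Powerful Jury}\label{sec:powerful}

So far we have compared the two policies for the same $f$. Now suppose that Jury knows the joint distribution, Contestant's learner and $m$, and chooses the best classifier to hide. He then knows the response of the population to every $f$, though not the private sample of each user. \citet{GNETR21} ask for the optimal policy of an opaque firm. In the linear setting, the uniformity of Thm.~\ref{thm:half} provides an answer.

\begin{theorem}\label{thm:powerful}
In the setting of Sec.~\ref{sub:linear}, for every neutral learner,
\[
\Bigl|\inf_{f\in\calH}\err(f,\fhat)-(\OPT+\Gamma)\Bigr|\le\delta_m .
\]
Any minimizer of $R(f)+\err(f,f)$ is within $2\delta_m$ of the best opaque error.
\end{theorem}
\begin{proof}
By \eqref{eq:value}, $\err(f,\fhat)$ is within $\delta_m$ of $\frac12(R(f)+\err(f,f))$ for every $f$. Minimize over $f$.
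\end{proof}

An opaque Jury should therefore train as though half of the users were fully informed and the other half did not move. If $\Gamma>\delta_m$, he still does strictly worse than an optimal transparent Jury.

\section{Discussion}

Users who aim at an estimated boundary land on the wrong side of it half of the time, however good the estimate becomes. For halfspaces this makes transparency the better policy in all but degenerate cases, regardless of the level of noise. For conjunctions, opacity can still help.

Thms.~\ref{thm:gibbs} and~\ref{thm:half} average over Contestant's sample, and do not give the sign of $\POP$ for each realization of a shared sample. They also need some assumption on the learner. On the line, a user who places her threshold at the smallest accepted sample point never undershoots, and then $\POP\to0$. Such cautious learners are not neutral, and neither is soft-margin SVM. Finding the rejection profile of these learners in general dimension is a natural next step.

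\appendix

\section{Missing Proofs}\label{app:proofs}

\subsection{Proofs of Theorems in Section \ref{sub:main}}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Label distributions correspond to functions $\xi:\X\to[0,1]$, through $\xi(x)=\pr\{y\ne f(\Delta_f(x))\mid x\}$. Since $q$ vanishes outside $A_f$, Lem.~\ref{lem:basic} gives $\POP=\pr(E)-2\Ex[q\xi]$. Also $\err(f,f)=\Ex\xi$ and $\err(f,f)-\err(g,g)=\Ex[(2\xi-1)\one_{S_g}]$. We must therefore maximize $2\Ex[q\xi]$ subject to
\[
\Ex\xi\le e,\qquad 2\Ex[\xi\one_{S_g}]\le D(S_g)+\epsilon\quad\text{for all }g\in\calH .
\]
The function $\xi=0$ is feasible. Consider the Lagrangian
\[
\mathcal L(\xi,\lambda)=2\lambda_0e+\sum_g\lambda_g\bigl(D(S_g)+\epsilon\bigr)+2\,\Ex\Bigl[\xi\Bigl(q-\lambda_0-\sum_g\lambda_g\one_{S_g}\Bigr)\Bigr].
\]
It is affine in each argument. It is weak-$*$ continuous in $\xi$, which ranges over a convex weak-$*$ compact subset of $L^\infty(D)$. Under these conditions the minimax theorem \citep{Fan53} gives $\max_\xi\inf_\lambda\mathcal L=\inf_\lambda\max_\xi\mathcal L$. On the left, the infimum is $2\Ex[q\xi]$ for feasible $\xi$, and $-\infty$ otherwise. The right side is $\kappa(e,\epsilon)$.
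\end{proof}

In the rest of this subsection, $\pr_\pi$ and $\Ex_\pi$ refer to the experiment with $f\sim\pi$, and $\pr_\nu$ and $\Ex_\nu$ to the one with $f\sim\nu$. We use prefixes of one infinite sample for all $m$. Under $\pr_\pi$, the classifiers $f$ and $\fhat$ are independent and identically distributed given $T_C$. So the pair $(f,\fhat)$ is exchangeable, and it is independent of $(x,y)$. With $L=d\nu/d\pi$ we have $\Ex_\nu[Z]=\Ex_\pi[L(f)Z]$. In particular, events whose $\pr_\pi$-probability tends to zero have $\pr_\nu$-probability tending to zero.

The next lemma is Doob's argument.

\begin{lemma}\label{lem:doob}
If $\pi$ is identifiable and $\psi\in L^1(\pi\times D)$, then $\Ex_\pi|\psi(f,x)-\psi(\fhat,x)|\to0$.
\end{lemma}
\begin{proof}
Let $\{C_j\}$ be a countable algebra generating the Borel sets of $\X$. The map $g\mapsto(\int_{C_j}g\,dD)_j$ is Borel, and injective on a Borel set carrying $\pi$, so it has a Borel inverse there. By the law of large numbers, $f$ is thus almost surely a measurable function of the infinite sample. Martingale convergence gives $\psi_m:=\Ex_\pi[\psi(f,x)\mid T_C,x]\to\psi(f,x)$ in $L^1$. The triples $(T_C,x,f)$ and $(T_C,x,\fhat)$ have the same law. Hence the quantity in the lemma is at most $2\Ex_\pi|\psi(f,x)-\psi_m|$.
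\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Let $I=\one\{x\in E(f,\fhat)\}$ and $I'=\one\{x\in E(\fhat,f)\}$. By Lem.~\ref{lem:doob}, the events $\{f(x)\ne\fhat(x)\}$ and $\{x\in B_f\triangle B_\fhat\}$ have vanishing probability. Lem.~\ref{lem:basic} then gives
\begin{equation}\label{eq:g1}
\POP=\Ex_\nu[y\,\one_{B_f}(x)\,I]+o(1).
\end{equation}
For a bounded function $\vartheta$, put $\psi(g,x)=L(g)\vartheta(x)\one_{B_g}(x)$. Exchangeability and Lem.~\ref{lem:doob} give
\[
\Ex_\pi[\psi(f,x)I]=\Ex_\pi[\psi(\fhat,x)I']=\Ex_\pi[\psi(f,x)I']+o(1).
\]
Therefore
\begin{equation}\label{eq:g2}
\Ex_\nu[\vartheta(x)\one_{B_f}(x)I]=\tfrac12\Ex_\nu[\vartheta(x)\one_{B_f}(x)(I+I')]+o(1).
\end{equation}

\textbf{Part (a).}
Let $x\in B_f\cap B_\fhat$. If $c(x,\Delta_\fhat(x))<c(x,\Delta_f(x))$, then $\Delta_\fhat(x)$ is cheaper than every point that $f$ accepts, so $I=1$. The reverse inequality gives $I'=1$. Equality has probability zero, because the law of $(f,\fhat)$ is absolutely continuous with respect to $\pi\times\pi$. So $I+I'\ge1$ on $\{x\in B_f\}$, outside an event of vanishing probability.

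Apply \eqref{eq:g2} with $\vartheta(x)=\pr\{y=1\mid x\}$ to the positive users in \eqref{eq:g1}, and use $I\le1$ for the negative users. This gives
\begin{align*}
\liminf\POP&\ge\tfrac12\pr_\nu\{x\in B_f,\,y=1\}-\pr_\nu\{x\in B_f,\,y=-1\}\\
&=\tfrac12\pr_\nu\{x\in B_f\}-\tfrac32\pr_\nu\{x\in B_f,\,y=-1\}.
\end{align*}
Negative movers are misclassified under transparency, so the last probability is at most $\Ex_f\err(f,f)$.

\textbf{Part (b).}
By \eqref{eq:g1} and \eqref{eq:g2} with $\vartheta(x)=\Ex[y\mid x]$, it suffices to show that $\pr_\pi\{x\in B_f,\ I+I'\ne1\}\to0$. Let $J(\theta,\theta')$ be the $D$-mass of this event when $f=f_\theta$ and $\fhat=f_{\theta'}$.

Fix $\theta$ as in Def.~\ref{def:smooth}, and let $\theta_j\to\theta$ with $\theta_j\ne\theta$. We claim that $J(\theta,\theta_j)\to0$. By passing to subsequences, we may assume that $(\theta_j-\theta)/|\theta_j-\theta|\to h$. For $x\in B_{f_\theta}$, put $u=\Delta_{f_\theta}(x)$, $u_j=\Delta_{f_{\theta_j}}(x)$ and $G=\nabla_\theta F(\theta,u)$. For almost every such $x$, we have $u_j\to u$ and $h\cdot G\ne0$, and for large $j$ we have $x\in B_{f_{\theta_j}}$ and $F(\theta,u)=F(\theta_j,u_j)=0$. The mean value theorem gives
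\[
\frac{F(\theta,u_j)}{|\theta_j-\theta|}\to-h\cdot G,\qquad \frac{F(\theta_j,u)}{|\theta_j-\theta|}\to h\cdot G .
\]
For large $j$ exactly one of the two numerators is negative, which means that $I+I'=1$. Bounded convergence proves the claim.

Lem.~\ref{lem:doob}, applied to the arctangent of each coordinate, shows that $\hat\theta\to\theta$ in probability. Since $\pi$ has no atoms, $\hat\theta\ne\theta$ almost surely. Applying the claim along almost surely convergent subsequences gives $\Ex_\pi J(\theta,\hat\theta)\to0$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sub:linear}}

We use the following bound of \citet{BEHW89}, for the class $\calH$ of VC dimension $d+1$. Let $N_k$ be the supremum of $D\{g\ne f\}$ over the $g\in\calH$ that agree with $f$ on $k$ independent points from $D$. Then $N_k\le C_0(d\log(2k)+\log(1/\eta))/k$ with probability at least $1-\eta$, for an absolute constant $C_0$. Integrating over $\eta$ gives an absolute constant $C_1$ with
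\begin{equation}\label{eq:vc}
\Ex N_k^2\le C_1\bigl(d\log(2k)/k\bigr)^2 .
\end{equation}

{\bf Coordinates.}
Fix $f=f_{w,b}$ with $|b|\le M$. Unless stated otherwise, constants $C$ may depend on $p$, $c$ and $M$, but not on $w$, $b$ or the learner. Write $x$ as $(z,s)$, where $z=z(x)$ is the orthogonal projection of $x$ onto $w^\perp$ and $s=s(x)=w\cdot x-b$. Note that $|z|\le|x|$. For $d=1$, the space $w^\perp$ is a single point of unit measure. Let $\rho(z,s)=(z,-s)$.

For an affine function $\ell(z)=\alpha+\beta\cdot z$ with $\beta\in w^\perp$, put $|\ell|=(\alpha^2+|\beta|^2)^{1/2}$, so that $|\ell(z)|\le|\ell|\jb z$. Let $g_\ell$ be the halfspace that accepts $\{s\ge\ell(z)\}$. Thus $g_0=f$.

Let $T$ be a non-empty sample labeled by $f$. Almost surely it has no point on $\{s=0\}$, and we assume this throughout. The set $\{\ell\mid g_\ell\in V(T)\}$ is convex and contains $0$. Define
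\[
\Theta(T)=\sup\{|\ell| \;:\; g_\ell\in V(T)\}\in(0,\infty].
\]
Adding points does not increase $\Theta$. Reflecting all points by $\rho$, and relabeling them by $f$, leaves it unchanged.

If $\Theta(T)<\infty$, then every member of $V(T)$ has the form $g_\ell$. Indeed, any other member is the sign of a function $\mu s-\ell(z)$ with $\mu\le0$, and correctness on $T$ forces $\ell\ne0$. Adding a positive multiple of $s$ preserves strict correctness. So $g_{\ell/\varepsilon}\in V(T)$ for all $\varepsilon>0$, and $\Theta(T)=\infty$.

Let $\Theta_k$ be the value of $\Theta$ on $k$ independent points from $D$, and let $\bar\Theta_k=\min(\Theta_k,1)$.

\begin{lemma}\label{lem:radius}
$\Ex\bar\Theta_k^2\le C/k^2$, and hence $\Ex\bar\Theta_k\le C/k$.
\end{lemma}
\begin{proof}
Let $z_0=0$, let $z_1,\dots,z_{d-1}$ be an orthonormal basis of $w^\perp$, and let $Q_j\subseteq w^\perp$ be the ball of radius $\eta=1/(4\sqrt d)$ around $z_j$. Suppose that $\Theta_k>\delta$, where $\delta\le1$. By convexity, some $g_\ell$ with $|\ell|=\delta$ lies in the version space. Since $\delta^2\le4d\max_j\ell(z_j)^2$, some $j$ has $|\ell(z_j)|\ge2\eta\delta$. On that $Q_j$, the function $\ell$ has constant sign and absolute value at least $\eta\delta$.

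So $g_\ell$ disagrees with $f$ on all of $Q_j\times(0,\eta\delta)$ or on all of $Q_j\times(-\eta\delta,0)$, and that cylinder contains no sample point. The $2d$ cylinders lie in $\{|x|\le M+2\}$, where $p$ is bounded below, so each has mass at least $\delta/C$. Hence $\pr\{\Theta_k>\delta\}\le2d\exp(-k\delta/C)$. Integrate against $2\delta\,d\delta$.
\end{proof}

We measure the asymmetry of $p$ near the boundary by
\[
\omega(\delta)=\int_{W_\delta}|p-p\circ\rho|,\qquad W_\delta=\{|s|\le\delta\jb z\},\quad W_\infty=\R^d .
\]

\begin{lemma}\label{lem:omega}
$m\,\Ex\,\omega(\Theta_{\lfloor m/2\rfloor})\to0$, uniformly over $w$ and $|b|\le M$.
\end{lemma}
\begin{proof}
Integrating over $s$ first,
\begin{equation}\label{eq:omega}
\omega(\delta)\le2\delta\int_{w^\perp}\jb z\sup_{|s|\le\delta\jb z}|p(z,s)-p(z,-s)|\,dz .
\end{equation}
By (A1), $p$ is uniformly continuous. Let $\mathrm{osc}$ be its modulus of continuity. The supremum is at most $\min\{\mathrm{osc}(2\delta\jb z),\,K\jb z^{-d-\gamma}\}$, and $\jb z^{1-d-\gamma}$ is integrable on $\R^{d-1}$. Dominated convergence gives $\omega(\delta)=o(\delta)$ as $\delta\to0$, uniformly in $w$ and $b$.

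Also $\omega\le2$. So for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\omega(\Theta_k)\le\varepsilon\bar\Theta_k+C_\varepsilon\bar\Theta_k^2$. By Lem.~\ref{lem:radius}, the quantity in the statement is at most $C\varepsilon+CC_\varepsilon/m$.
\end{proof}

For $g\in\calH$, let $\tau g$ be the negation of $g\circ\rho$. Then $\tau g_\ell=g_{-\ell}$. The next lemma says that the error of a neutral learner is nearly symmetric.

\begin{lemma}\label{lem:sym}
Let the learner be neutral and $m\ge2$. Then $\pr\{\fhat=f\}=0$, and for every measurable $\mathcal G\subseteq\calH$,
\[
\bigl|\pr\{\fhat\in\mathcal G\}-\pr\{\tau\fhat\in\mathcal G\}\bigr|\le m\,\Ex\,\omega(\Theta_{\lfloor m/2\rfloor}).
\]
\end{lemma}
\begin{proof}
For $b'\in\R$, let $Y_{b'}$ be the set of $m$-tuples of points off the boundary of $f_{w,b'}$ on which the learner, given the labels of $f_{w,b'}$, returns $f_{w,b'}$ with positive probability. A tuple has finitely many labelings, and each output law has countably many atoms. So each tuple lies in only countably many $Y_{b'}$. By Fubini's theorem, $Y_{b'}$ is Lebesgue-null for almost every $b'$. A translation is a product of two reflections, so by Def.~\ref{def:neutral}(ii) the sets $Y_{b'}$ are translates of each other. Hence $Y_b$ is null, which is the first claim.

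For the second claim, let $\Psi(T)$ be the probability that the output lies in $\mathcal G$ when the points $T$ are labeled by $f$. Off the boundary, $f(\rho x)=-f(x)$. By Def.~\ref{def:neutral}(ii) and (iii), the output on $m$ points with density $p\circ\rho$ therefore has the law of $\tau\fhat$.

Change the density of the sample points from $p$ to $p\circ\rho$ one point at a time. In a given step, condition on the other $m-1$ points $T'$. If $u\notin W_{\Theta(T')}$, then every member of $V(T')$ is strictly correct on $u$, so $V(T'\cup\{u\})=V(T')$. By Def.~\ref{def:neutral}(i), $\Psi(T'\cup\{u\})$ takes a single value $\Psi_0\in[0,1]$ for all such $u$. Since $p-p\circ\rho$ has integral zero,
\[
\Bigl|\int\Psi(T'\cup\{u\})\,(p-p\circ\rho)(u)\,du\Bigr|
=\Bigl|\int_{W_{\Theta(T')}}\bigl(\Psi(T'\cup\{u\})-\Psi_0\bigr)(p-p\circ\rho)(u)\,du\Bigr|\le\omega(\Theta(T')).
\]
At least $\lfloor m/2\rfloor$ points of $T'$ share one of the two densities. By the monotonicity and reflection invariance of $\Theta$, we get $\Ex\,\omega(\Theta(T'))\le\Ex\,\omega(\Theta_{\lfloor m/2\rfloor})$. Sum over the $m$ steps.
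\end{proof}

It remains to convert this symmetry into a statement about outcomes. A user with a wrong estimate also moves in a wrong direction, and we show that this matters only near three hyperplanes. For every hyperplane $\Pi$ and every $\sigma>0$,
\begin{equation}\label{eq:slab}
D\{x\mid \mathrm{dist}(x,\Pi)\le\sigma\jb x\}\le C_p\,\sigma ,
\end{equation}
where $C_p$ depends only on $p$. Indeed, the part of this set with $2^j\le\jb x<2^{j+1}$ has volume $O(\sigma2^{jd})$, the density there is at most $K2^{-j(d+\gamma)}$, and we sum over $j\ge0$.

Write $v=v(w)$, $r=r(w)$, $a(x)=-s(x)/r$ and $\zeta(x)=z(x+a(x)v)$. By \eqref{eq:response}, $B_f=\{0<a<1\}$, and an informed mover lands at $(\zeta(x),0)$. The function $x\mapsto\ell(\zeta(x))$ is affine. Its gradient has component $\beta$ in $w^\perp$, and so has norm at least $|\beta|$. Define
\[
E_\ell=\{x\in B_f\mid \ell(\zeta(x))<0\},\qquad \chi(\delta)=\delta+\sup_{|w'-w''|\le\delta}|v(w')-v(w'')|,
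\]
where the supremum is over unit vectors. By uniform continuity, $\chi(\delta)\to0$ as $\delta\to0$.

\begin{lemma}\label{lem:geom}
If $|\ell|\le1$, then $D\bigl(E(f,g_\ell)\triangle E_\ell\bigr)\le C\,C_p\,\chi(|\ell|)$, where $C$ depends only on upper and lower bounds for $r(\cdot)$.
\end{lemma}
\begin{proof}
Note that $|v(\cdot)|\le\max r$. The unit normal of $g_\ell$ is $\hat w=(w-\beta)/|w-\beta|$, and $|\hat w-w|\le|\beta|$. Put $\sigma=\chi(|\ell|)$, $\hat v=v(\hat w)$ and $\hat r=(w-\beta)\cdot\hat v$. Then $|\hat v-v|\le\sigma$, $\hat r\ge\min r$ and $|\hat r-r|\le C\sigma$.

Let $\hat a(x)=(\ell(z)-s)/\hat r$. The movers of $g_\ell$ are $\{0<\hat a<1\}$, and they land at $\hat u=x+\hat a\hat v$. For $x\in B_f$ and $u=x+av$,
\begin{equation}\label{eq:close}
|\hat a-a|=\frac{|\ell(z)+a(r-\hat r)|}{\hat r}\le C\sigma\jb x,\qquad |\hat u-u|\le C\sigma\jb x .
\end{equation}
Now let $x\in E(f,g_\ell)\triangle E_\ell$.

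\textbf{Case a} ($x\notin B_f$). By Lem.~\ref{lem:basic}(a), $0\le s<\ell(z)\le\sigma\jb x$.

\textbf{Case b} ($x\in B_f\setminus B_{g_\ell}$). By \eqref{eq:close}, $a$ is within $C\sigma\jb x$ of $0$ or of $1$. So $x$ is within $C\sigma\jb x$ of $\{s=0\}$ or of $\{s=-r\}$.

\textbf{Case c} ($x\in B_f\cap B_{g_\ell}$). The point $\hat u$ lies on the boundary of $g_\ell$, so $s(\hat u)=\ell(z(\hat u))$. Thus $x\in E(f,g_\ell)$ iff $\ell(z(\hat u))<0$. It follows that exactly one of $\ell(z(\hat u))$ and $\ell(z(u))=\ell(\zeta(x))$ is negative. This forces $\beta\ne0$ and $|\ell(\zeta(x))|\le|\beta||\hat u-u|$. By \eqref{eq:close}, $x$ is within $C\sigma\jb x$ of the hyperplane $\{\ell\circ\zeta=0\}$.

Apply \eqref{eq:slab} to the three hyperplanes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
First let $|b|\le M$. For $x\in B_f$, let $q^-(x)$ be the probability that $\fhat=g_\ell$ for some $\ell$ with $\ell(\zeta(x))<0$. Define $q^+(x)$ in the same way with $\ell(\zeta(x))>0$. Use Lem.~\ref{lem:geom} when $\Theta_m\le1$, and the trivial bound $1\le\chi(1)$ otherwise. This gives
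\[
\Ex|q-q^-\one_{B_f}|\le(1+CC_p)\,\Ex\chi(\bar\Theta_m).
\]
Since $\tau g_\ell=g_{-\ell}$, Lem.~\ref{lem:sym} gives $|q^-(x)-q^+(x)|\le m\,\Ex\,\omega(\Theta_{\lfloor m/2\rfloor})$ for each $x\in B_f$. The same lemma shows that $\ell=0$ has probability zero. For $\ell\ne0$, the set $\{\ell\circ\zeta=0\}$ is $D$-null. Hence
\[
\Ex[(1-q^--q^+)\one_{B_f}]\le\pr\{\Theta_m=\infty\}\le\Ex\chi(\bar\Theta_m).
\]
As $|2q^--1|\le|q^--q^+|+(1-q^--q^+)$, we conclude that
\begin{equation}\label{eq:master}
\Ex\bigl|q-\tfrac12\one_{B_f}\bigr|\le(2+CC_p)\,\Ex\chi(\bar\Theta_m)+m\,\Ex\,\omega(\Theta_{\lfloor m/2\rfloor}),
\end{equation}
with $C$ as in Lem.~\ref{lem:geom}. By Lems.~\ref{lem:radius} and~\ref{lem:omega}, the right side tends to zero uniformly over $w$ and $|b|\le M$. It does not depend on the learner.

Now let $|b|>M$, or let $f$ be constant. Then $B_f\subseteq\{|x|\ge M-\max r\}$, and Lem.~\ref{lem:basic}(a) gives
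\[
\Ex\bigl|q-\tfrac12\one_{B_f}\bigr|\le\tfrac12D\{|x|\ge M-\max r\}+\Ex N_m .
\]
By \eqref{eq:vc}, $\Ex N_m\to0$ uniformly in $f$. Let $\delta_m$ be the supremum of the left side over all $f\in\calH$ and all neutral learners. We have shown that $\limsup\delta_m\le\frac12D\{|x|\ge M-\max r\}$ for every $M$. So $\delta_m\to0$, which proves \eqref{eq:half}. Eq.~\eqref{eq:value} follows from Lem.~\ref{lem:basic}(b) and (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Here $v(w)=tw$ and $r\equiv t$, so $\chi(\delta)\le(1+t)\delta$. We bound the right side of \eqref{eq:master}.

\textbf{Part (a).}
The supremum in \eqref{eq:omega} is at most $2K\delta\jb z^{-d-\gamma}$. So $\omega(\delta)\le C\min(\delta,1)^2$, and Lem.~\ref{lem:radius} bounds both terms of \eqref{eq:master} by $C/m$.

\textbf{Part (b).}
Constants now depend only on $t$ and $M$. Under $D$, the vector $z$ is standard Gaussian, and $s$ is independent of it with density $\Phi'(b+s)$. Since $|\Phi''|\le\frac14$, we have $|\Phi'(b+s)-\Phi'(b-s)|\le|s|/2$. Hence $\omega(\delta)\le\frac12\delta^2\Ex\jb z^2=d\delta^2/2$, and so $\omega(\Theta_k)\le2d\bar\Theta_k^2$.

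Next, in \eqref{eq:slab} rotate so that $\Pi=\{x^{(1)}=h\}$, and write $x=(x^{(1)},x')$. The set in question lies in the union of $\{|x^{(1)}-h|\le2\sigma\jb{x^{(1)}}\}$ and $\{|x^{(1)}-h|\le2\sigma|x'|\}$. The first has mass $O(\sigma)$, by \eqref{eq:slab} in dimension one. The second has mass $O(\sigma\Ex|x'|)$. So we may take $C_p=O(\sqrt d)$.

Finally, let $|\ell|\le1$. Since $\ell(z)\sim\mathcal N(\alpha,|\beta|^2)$, we have $|\ell(z)|\ge|\alpha|+|\beta|\ge|\ell|$ with probability at least $1-\Phi(1)$. The density of $s$ on $[-1,1]$ is at least $\Phi'(M+1)$. Hence $D\{g_\ell\ne f\}\ge|\ell|/C$, and by convexity $\bar\Theta_k\le CN_k$. By \eqref{eq:vc}, the right side of \eqref{eq:master} is at most $Cd^{3/2}\log m/m+Cd^3\log^2m/m$.
\end{proof}

\subsection{Proof of the Proposition in Section \ref{sec:examples}}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Almost every polynomial of degree at most $n$ has degree exactly $n$, is irreducible (as $d\ge2$), and has no critical point on its zero set (by Sard's theorem). These properties are invariant under scaling, so they hold for $P=F(\theta,\cdot)$ for almost every $\theta$. Fix such a $\theta$.

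The set $Z=\{P=0\}$ is a non-empty smooth hypersurface, across which $P$ changes sign. The common zeros of two coprime polynomials have dimension at most $d-2$. So a polynomial of degree at most $n$ that vanishes on a subset of $Z$ of positive area is a scalar multiple of $P$.

If $f_{\theta'}=f_\theta$ almost everywhere, then $F(\theta',\cdot)$ vanishes on $Z$. Comparing constant terms gives $\theta'=\theta$. This proves identifiability.

Almost every $x$ has a unique nearest point in the closed set $\{P\ge0\}$, because the distance function is differentiable almost everywhere. Let $x$ be such a mover, with nearest point $u$. There are points arbitrarily close to $u$ with $P>0$. So as $\theta'\to\theta$, the upper limit of the distance from $x$ to $\{F(\theta',\cdot)\ge0\}$ is at most $|u-x|<2$, while $F(\theta',x)$ stays negative. Thus $x$ remains a mover, and she lands on the zero set. Every limit of her landing points lies in $\{P\ge0\}$ at distance at most $|u-x|$ from $x$, and so equals $u$. This proves Def.~\ref{def:smooth}(i).

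For $h\ne0$, the polynomial $h\cdot\nabla_\theta F(\theta,\cdot)$ is non-zero and has no constant term, so it is not a scalar multiple of $P$. Its zeros in $Z$ therefore form a set $Z_0$ of zero area. The movers who land in $Z_0$ lie in the image of $Z_0\times\R$ under the smooth map $(u,\lambda)\mapsto u+\lambda\nabla P(u)$, and this image is Lebesgue-null. This proves Def.~\ref{def:smooth}(ii).
\end{proof}

\end{document}
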